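# An Isoperimetric Inequality for a Unicycle Robot Among Obstacles on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a forward-moving unicycle with minimum turning radius $\rho$, confined to an open region of a complete oriented Riemannian surface. A position is a *pivot* if the robot can leave it with any heading and return with any other heading while staying in the region. We prove that the positions that are not pivots have area at most $\rho L$, where $L$ is the boundary length, provided the region is bounded or its area grows at an exponential rate below $1/\rho$. Nothing is assumed about the curvature of the surface or the number and spacing of the obstacles. Equality holds for every bounded smooth region once $\rho$ is small. In the Euclidean plane with compact piecewise smooth obstacles, we show that any two states can be joined if their positions avoid a set of area at most $\rho L+L^2/(4\pi)$, obstacles included. Every disc attains this bound. We also give a navigation bound for bounded regions of curved surfaces, a switching path-following controller, and a weaker form of the turning inequality in higher dimensions.

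## I. Introduction

Steering a vehicle with a limited turning radius is a basic problem of nonlinear control and motion planning, going back to Dubins [2]. Akhtar and Al Lawati [1] recently studied the unicycle on a curved surface, motivated by travel over uneven terrain. Their controllers make a prescribed path locally exponentially stable.

A local controller is useful only if the robot can get to the path. On real terrain, steering is bounded and parts of the surface are impassable. Some states then lead to an inevitable collision [3], and from others the robot can continue but can never turn back. This raises the question of how much of the free space is lost to the steering limit.

Earlier work addresses special geometries. For planar polygonal obstacles, reachability can be decided algorithmically [4], and the reachable region inside a convex polygon is known [5]. A simply connected planar region whose area exceeds $\rho$ times its perimeter contains a disc of radius $\rho$ [6], but this fails for regions with holes. On surfaces without obstacles, Chitour and Sigalotti [7] proved controllability when the surface is compact, asymptotically flat, or of bounded nonnegative curvature outside a compact set. Nonpositive curvature is treated in [8].

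This paper bounds the loss by the turning radius times the boundary length, with no dependence on curvature. To our knowledge, the bound is new even in the Euclidean plane.

The proof uses the flux of a volume-preserving flow across the boundary of a reachable set, an idea that Burago, Ivanov and Novikov [9] applied to swimming in an incompressible current. The main new step is the choice of the set. We select between each state and its reversal in a way that is consistent with reachability. This is a continuous analogue of the solution of 2-satisfiability [10], implemented by a ternary series like Conley's [11].

The paper makes four contributions:

1. For regions that are bounded or have growth rate below $1/\rho$, the non-pivots have area at most $\rho L$ (Theorem 5). This is an equality for every bounded smooth region and all small $\rho$ (Theorem 7).
2. Among compact piecewise smooth planar obstacles, the robot can move between any two states outside a set of positions of area at most $\rho L+L^2/(4\pi)$, and this is sharp (Theorem 9). A non-sharp counterpart holds for bounded regions of area greater than $\rho L$ under a lower curvature bound (Theorem 10).
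3. A simple closed path with curvature below $1/\rho$ can be followed without collision from every state over any class of mutually reachable pivots that it meets (Theorem 11).
4. In dimension $n$, a bounded region of volume greater than $\rho L/(n-1)$ contains a closed curve of curvature below $1/\rho$, and the constant is sharp (Theorem 12).

**Notation:** The measure of a set $E$ is $|E|$, and its indicator is $1_E$. The ball of radius $r$ about a fixed point of the manifold is $\mathbb B_r$. The volume of the unit sphere $\mathbb S^m$ is $s_m$, with $s_0=2$.

## II. Mathematical Preliminaries

Let $\mathsf M$ be a smooth, connected, complete Riemannian manifold with unit tangent bundle $\mathsf Q$. Until Section VIII, $\mathsf M$ is an oriented surface. For $U\subset\mathsf M$, let $\mathsf Q_U$ be the set of states over $U$. For $B\subset\mathsf Q$, let $B_x$ be its fiber over $x$. The reversal of $q=(x,\tau)$ is $-q=(x,-\tau)$.

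Let $X$ generate the geodesic flow, and let $V=\partial_\theta$ generate rotation of the heading. Both preserve the Liouville measure $dx\,d\theta$. If the Gaussian curvature is at least $-b^2$, then up to the cut locus the area element in geodesic polar coordinates is at most $j_b(t)\,dt\,d\theta$. Here $j_b(t)=\sinh(bt)/b$ and $j_0(t)=t$; see [12].

The perimeter of a measurable set $E\subset\mathbb S^{n-1}$ is
$$
\operatorname{Per}(E)=\sup\Big\{\int_E\operatorname{div}\Psi:\ \Psi\text{ a smooth tangent field},\ \|\Psi\|<1\Big\}.
$$
The supremum can be taken over a fixed countable $C^1$-dense family of fields. On the circle, the perimeter is the total variation of $1_E$, so
$$
\operatorname{Per}(E)\ge2\qquad\text{if }0<|E|<2\pi. \tag{1}
$$
In every dimension, the spherical isoperimetric inequality [12] gives
$$
\operatorname{Per}(E)\ge 2s_{n-2}\,|E|/s_{n-1}\qquad\text{if }|E|\le s_{n-1}/2. \tag{2}
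$$

We also use the theorems of Brenier and McCann [13, Thms. 2.12 and 4.8] in the following form. If $E\subset\mathbb R^2$ is bounded and measurable with $|E|=\pi R^2>0$, there is a convex $R$-Lipschitz function $u$ on $\mathbb R^2$ whose Alexandrov Hessian has determinant one almost everywhere on $E$. By the arithmetic–geometric mean inequality,
$$
\Delta u\ge 2\cdot1_E\quad\text{in the sense of distributions.} \tag{3}
$$

## III. Modeling

At unit speed, the model of [1] has the intrinsic form
$$
\dot x=\tau,\qquad \nabla_{\dot x}\tau=\omega\sigma, \tag{4}
$$
where $\sigma$ is $\tau$ rotated by $\pi/2$. Equivalently, $\dot q=X+\omega V$. The input $\omega$ is the geodesic curvature of the track. Since (4) is affine in $\omega$, convergence of initial states and weak-* convergence of bounded inputs imply uniform convergence of solutions on bounded time intervals.

For an open set $U\subset\mathsf M$ and $k>0$, a *$(U,k)$-motion* is a solution of (4) on an interval $[0,T]$, $T>0$, with $x(t)\in U$ and a measurable input satisfying $\|\omega\|_\infty<k$. We write $q\rightsquigarrow q'$ if such a motion leads from $q$ to $q'$.

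**Lemma 1.** *The relation $\rightsquigarrow$ is transitive and open in $\mathsf Q\times\mathsf Q$. Moreover, $q\rightsquigarrow q'$ implies $-q'\rightsquigarrow-q$.*

*Proof.* Motions can be concatenated, and their tracks can be traversed backward. This gives the first and last claims.

For openness, work in a chart at the initial point and add $\zeta(t)(a+tb)$ to the track. Here $a,b\in\mathbb R^2$ are small, and $\zeta$ is a fixed cutoff equal to one near $t=0$. Do the same at the final point. This moves the end positions and velocities to arbitrary nearby values. The perturbation is small in $C^2$, so the new curve is regular, stays in $U$, and has geodesic curvature of essential supremum less than $k$. Reparameterize it by arc length. ∎

Fix a turning radius $\rho>0$ and a nonempty open set $\Omega\subset\mathsf M$, the free region. We write $q\Rightarrow q'$ for the relation defined by $(\Omega,1/\rho)$-motions. The next lemma turns approximate reachability into exact reachability, at the cost of a small margin.

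**Lemma 2.** *Let $\overline U\subset\Omega$ and $k<1/\rho$. If $q\ne q'$ and $(q,q')$ lies in the closure of $\rightsquigarrow$, then $q\Rightarrow q'$.*

*Proof.* Take $(U,k)$-motions $\gamma_i:[0,T_i]\to\mathsf Q$ whose endpoints converge to $q$ and $q'$. Their speeds in $\mathsf Q$ are bounded and $q\neq q'$. Hence $T_i\ge3\varepsilon$ for some $\varepsilon>0$ and all large $i$.

Along a subsequence, the inputs on $[0,\varepsilon]$ converge weak-*. The limit solution stays over $\overline U$ and has $\|\omega\|_\infty\le k$, so $q\Rightarrow\lim\gamma_i(\varepsilon)$. By openness, $q\Rightarrow\gamma_i(\varepsilon)$ for large $i$. Along a further subsequence, the same argument gives $\gamma_i(T_i-\varepsilon)\Rightarrow q'$. The middle part of $\gamma_i$ joins these two motions. ∎

## IV. Problem Formulation

Let $d(x)$ be the distance from $x$ to $\mathsf M\setminus\Omega$, with $d=\infty$ if $\Omega=\mathsf M$. Put $W_\delta=\{0<d<\delta\}$. The *boundary length* and the *growth rate* of $\Omega$ are
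$$
L=\liminf_{\delta\downarrow0}\frac{|W_\delta|}{\delta},\qquad
\lambda=\liminf_{r\to\infty}\frac{\log|\Omega\cap\mathbb B_r|}{r}. \tag{5}
$$
We assume throughout that $L<\infty$. If $\Omega$ is bounded by finitely many piecewise smooth closed curves and lies on one side of each, then $L$ is their total length. One has $\lambda=0$ for bounded regions and for all regions on a graph of bounded slope over $\mathbb R^2$.

**Definition 1.** A point $x\in\Omega$ is a *pivot* if $q\Rightarrow q'$ for all $q,q'\in\mathsf Q_x$. The set of pivots is $\mathsf P$. A state is *doomed* if every solution from it with $|\omega|\le1/\rho$ leaves $\Omega$ in finite time.

Every state over a pivot lies on a closed motion, so none is doomed.

Call two pivots equivalent if some $(\Omega,1/\rho)$-motion joins them. By Lemma 1, this is an equivalence relation, and we refer to its equivalence classes as *classes*. Any state over a class can be steered to any other state over that class. If $x$ is a pivot, the open relation $\Rightarrow$ contains the compact set $\mathsf Q_x\times\mathsf Q_x$. Hence $\mathsf P$ and all its classes are open.

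**Problem 1 (Turning).** Find the best bound on $|\Omega\setminus\mathsf P|$ in terms of $\rho$ and $L$.

**Problem 2 (Navigation and path following).** Find

- **P2.1** a bound on the area not covered by a single class;
- **P2.2** a collision-free feedback that brings every state over a class to a given path.

## V. The Turning Inequality

Fix $0<k<1/\rho$ and an open set $U$ with $\overline U\subset\Omega$. A set $B\subset\mathsf Q_U$ is *forward invariant* if $q\in B$ and $q\rightsquigarrow q'$ imply $q'\in B$. For a Borel set $B$, define its flux by
$$
J_B(x)=\int_{B_x}\tau\,d\theta\in\mathsf T_x\mathsf M .
$$
Since $\int_0^{2\pi}(\cos\theta)_+\,d\theta=2$, one has $\|J_B\|\le2$.

The first lemma shows that the flux of a forward invariant set has a source wherever the set contains some headings and omits others.

**Lemma 3.** *Let $B\subset\mathsf Q_U$ be Borel and forward invariant. Then $\operatorname{div}J_B$ is a nonnegative Radon measure on $U$. The density $w_B$ of its absolutely continuous part satisfies*
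$$
w_B(x)\ge k\operatorname{Per}(B_x)\quad\text{for almost every }x\in U. \tag{6}
$$

*Proof.* Let $\psi:\mathsf Q\to(-k,k)$ be smooth, and let $\varphi_t$ be the flow of $X+\psi V$. Take $0\le\chi\in C_c^\infty(U)$, viewed also as a function on $\mathsf Q$. For small $t>0$, forward invariance gives $1_B\circ\varphi_{-t}\le1_B$ on the support of $\chi$. A change of variables yields
$$
\int_B(\chi\circ\varphi_t)\operatorname{Jac}\varphi_t\le\int_B\chi .
$$
The divergence of $X+\psi V$ is $V\psi$, and $V\chi=0$. Differentiating at $t=0$ therefore gives
$$
\int_U\langle\operatorname{grad}\chi,J_B\rangle\,dx+\int_U\chi\Big(\int_{B_x}V\psi\,d\theta\Big)dx\le0 .
$$
The choice $\psi=0$ shows that $\operatorname{div}J_B$ is a nonnegative distribution, hence a Radon measure. For general $\psi$, comparing absolutely continuous parts gives $w_B(x)\ge\int_{B_x}V\psi\,d\theta$ almost everywhere.

Over a small disc, identify the fibers with $\mathbb S^1$ by an orthonormal frame. Let $\psi V$ run through $k$ times the countable family that defines the perimeter, cut off outside a slightly larger disc. Taking the supremum proves (6) on the small disc. Countably many such discs cover $U$. ∎

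A single reachable set does not detect all non-pivots, since its fibers may be empty or full over most of them. The next lemma constructs countably many invariant sets that together detect every non-pivot and that all have the same flux.

**Lemma 4.** *There is a measurable set $S$ with $U\setminus\mathsf P\subset S\subset U$ such that*
$$
k\int_S\chi\le\int_S\|\operatorname{grad}\chi\| \tag{7}
$$
*for every nonnegative Lipschitz function $\chi$ with compact support in $U$.*

*Proof.* **Step 1: the invariant sets.** Choose a dense sequence $(p_j)_{j\ge1}$ in $\mathsf Q_U$. The sets $R_j=\{q:p_j\rightsquigarrow q\}$ are open and forward invariant. Define the Borel function
$$
F(q)=\sum_{j\ge1}3^{-j}\big(1_{R_j}(q)-1_{R_j}(-q)\big),\qquad q\in\mathsf Q_U. \tag{8}
$$
Clearly $F(-q)=-F(q)$. If $q\rightsquigarrow q'$, then $-q'\rightsquigarrow-q$, and termwise comparison gives $F(q)\le F(q')$.

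The first nonzero term of (8) dominates the sum of all later terms. Thus $N=\{F=0\}$ consists exactly of the states $q$ such that
$$
q\in R_j\iff-q\in R_j\qquad\text{for every }j. \tag{9}
$$
Put
$$
B_0=A=\{F>0\},\qquad B_j=A\cup(N\cap R_j)\quad(j\ge1).
$$
These sets are forward invariant, because $F$ is nondecreasing along motions and each $R_j$ is forward invariant. By (9), the set $N\cap R_j$ is invariant under reversal, so its flux is zero. It is also disjoint from $A$. Consequently,
$$
J_{B_j}=J_A\qquad\text{for every }j. \tag{10}
$$

**Step 2: the inequality.** Let
$$
S=\{x\in U:\ 0<|(B_j)_x|<2\pi\text{ for some }j\ge0\}.
$$
By (10), all the densities $w_{B_j}$ equal $w_A$. Lemma 3 and (1) then give $w_A\ge2k$ almost everywhere on $S$.

Since $A\cap(-A)=\emptyset$, one has $|A_x|\le\pi$. Thus $|A_x|=0$ off $S$, and $\|J_A\|\le2\cdot1_S$. For smooth $\chi$, it follows that
$$
2k\int_S\chi\le\int_U\chi w_A\le-\int_U\langle\operatorname{grad}\chi,J_A\rangle\le2\int_S\|\operatorname{grad}\chi\|.
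$$
Approximation in $W^{1,1}$ extends this to Lipschitz $\chi$.

**Step 3: points outside $S$ are pivots.** Let $x\in U\setminus S$. Both $A_x$ and its reversal are null, so $N_x$ has full measure. Hence $(R_j)_x$ and $(B_j)_x$ differ by a null set, and $(R_j)_x$ has measure $0$ or $2\pi$. Being open, it is either empty or dense in $\mathsf Q_x$.

Take distinct $q,q'\in\mathsf Q_x$. The set $\{p:p\rightsquigarrow q\}$ is open. It contains states arbitrarily close to $q$, namely those just behind $q$ on its geodesic. There are therefore points $p_j$ arbitrarily close to $q$ with $q\in R_j$.

For each such $j$, the fiber $(R_j)_x$ is dense, so it contains states arbitrarily close to $q'$. Lemma 2 gives $q\Rightarrow q'$. Passing through a second heading gives $q\Rightarrow q$ as well. Thus $x\in\mathsf P$. ∎

A suitable choice of $\chi$ now gives the main result.

**Theorem 5.** *Let $\Omega$ be an open subset of a complete oriented Riemannian surface, with boundary length $L$ and growth rate $\lambda<1/\rho$. Then*
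$$
|\Omega\setminus\mathsf P|\le\rho L. \tag{11}
$$
*In particular:*

*(i) outside a set of positions of area at most $\rho L$, no heading is doomed;*

*(ii) if $|\Omega|>\rho L$, then $\Omega$ contains a pivot, and hence a closed, possibly self-intersecting, $C^{1,1}$ curve with geodesic curvature less than $1/\rho$ in absolute value.*

*Proof.* Fix $k\in(\lambda,1/\rho)$ and a small $\delta>0$. Apply Lemma 4 with $U=\{d>\delta^2/2\}$. Define
$$
\eta=\min\Big\{1,\frac{(d-\delta^2)_+}{\delta-\delta^2}\Big\},\qquad L_\delta=\frac{|W_\delta|}{\delta-\delta^2}. \tag{12}
$$
Then $\eta$ is supported in $U$, equals one where $d\ge\delta$, and satisfies $\int\|\operatorname{grad}\eta\|\le L_\delta$.

Let $\alpha(r)=\int_{S\cap\mathbb B_r}\eta$. Take a $1/\varepsilon$-Lipschitz function $\zeta:\mathsf M\to[0,1]$ that equals one on $\mathbb B_r$ and zero outside $\mathbb B_{r+\varepsilon}$. By completeness, $\eta\zeta$ has compact support in $U$. Inequality (7) gives
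$$
k\alpha(r)\le L_\delta+\frac{\alpha(r+\varepsilon)-\alpha(r)}{\varepsilon}.
$$
Thus $\beta=\alpha-L_\delta/k$ satisfies $\beta(r+\varepsilon)\ge(1+k\varepsilon)\beta(r)$ for all $r,\varepsilon>0$.

Suppose that $\beta(r_0)>0$ for some $r_0$. Iterating with $\varepsilon=(r-r_0)/m$ and letting $m\to\infty$ gives
$$
|\Omega\cap\mathbb B_r|\ge\beta(r)\ge\beta(r_0)e^{k(r-r_0)}\qquad(r>r_0).
$$
This contradicts $\lambda<k$. Hence $\int_S\eta\le L_\delta/k$, and so
$$
|\{d\ge\delta\}\setminus\mathsf P|\le L_\delta/k .
$$
Let $\delta\downarrow0$ along a sequence on which $L_\delta\to L$, and then let $k\uparrow1/\rho$. This proves (11). Statements (i) and (ii) follow from Definition 1. ∎

**Remark 1.** The growth condition cannot be relaxed to $\lambda\le1/\rho$. The hyperbolic plane of curvature $-1/\rho^2$ has $L=0$ and $\lambda=1/\rho$. There, the distance $r$ from the initial position satisfies
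$$
\rho\ddot r\ge(1-\dot r^2)\coth(r/\rho)-\sqrt{1-\dot r^2}.
$$
The right side is positive near $\dot r=0$, so $\dot r$ never vanishes. The robot never returns, and there are no pivots.

## VI. Sharpness

Suppose that $\overline\Omega$ is a compact surface with smooth boundary and that $\Omega$ is its interior. Near a boundary component of length $\ell$, use arc length $s\in\mathbb R/\ell\mathbb Z$ along the boundary and the signed distance $y$, positive in $\Omega$. The metric is $G(s,y)^2ds^2+dy^2$, with $G(s,0)=1$.

Let $\theta$ be the angle from $-\partial_y$ to the heading. With a suitable orientation of $s$, system (4) reads
$$
\dot s=\frac{\sin\theta}{G},\qquad \dot y=-\cos\theta,\qquad \dot\theta=\omega+c\sin\theta,\qquad c=\frac{\partial_yG}{G}. \tag{13}
$$

**Lemma 6.** *For all sufficiently small $\rho$, this boundary component has a collar in $\Omega$, of width $O(\rho)$ and area exactly $\rho\ell$, over each point of which some state is doomed.*

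*Proof.* **Step 1: the barrier.** Set $\omega=\pm1/\rho$ and use $\theta$ as the independent variable:
$$
\frac{ds}{d\theta}=\frac{\rho\sin\theta}{G(\pm1+\rho c\sin\theta)},\qquad
\frac{dy}{d\theta}=\frac{-\rho\cos\theta}{\pm1+\rho c\sin\theta}.
$$
These equations are smooth in $\rho$ at $\rho=0$. For small $\rho$, the solutions with $y=0$ at $\theta=\pm\pi/2$ therefore sweep out a smooth graph
$$
y=Y_\pm(s,\theta)=\rho(1\mp\sin\theta)+O(\rho^2),\qquad|\theta|\le\pi/2,
$$
where the error is measured in $C^2$. Tangency of the flow to this graph gives
$$
-\cos\theta=G^{-1}\sin\theta\,\partial_sY_\pm+(\pm\rho^{-1}+c\sin\theta)\,\partial_\theta Y_\pm, \tag{14}
$$
with $G$ and $c$ evaluated at $(s,Y_\pm)$.

Since $\partial_sY_\pm$ vanishes at $\theta=\pm\pi/2$, it is $O(\rho^2\cos\theta)$ on the range $\pm\theta\in[-\pi/4,\pi/2]$. On that range, (14) gives
$$
\partial_\theta Y_\pm=\mp\rho\,(1+O(\rho))\cos\theta. \tag{15}
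$$
For each $s$, the difference $Y_+-Y_-=-2\rho\sin\theta+O(\rho^2)$ has exactly one zero $\theta_0(s)=O(\rho)$. Put $Y=\min(Y_+,Y_-)$. As $\theta$ runs from $-\pi/2$ to $\pi/2$, this function increases from zero to $y_*(s)=Y(s,\theta_0(s))$ and then decreases to zero. By (15), $Y\le C\cos^2\theta$ for a constant $C$.

**Step 2: collision.** Let $\mathcal D=\{|\theta|<\pi/2,\ 0<y<Y\}$ and $g=Y-y$. Consider a solution in $\mathcal D$ with $|\omega|\le1/\rho$. Use (13) and (14) on a branch attaining the minimum. The values of $G^{-1}$ and $c$ at $y$ and at $Y$ differ by $O(g)$, so almost everywhere
$$
\dot g\ge\rho^{-1}|\partial_\theta Y|+\omega\,\partial_\theta Y-C'g\ge-C'g .
$$
Thus $g$ stays positive, and the solution can leave $\mathcal D$ only through $y=0$. It does so in finite time, because $\dot y=-\cos\theta\le-\sqrt{y/C}$. Every state of $\mathcal D$ is therefore doomed. The projection of $\mathcal D$ is the collar $\mathcal C=\{0<y<y_*(s)\}$.

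**Step 3: area.** Multiplying (14) by $G$ gives, almost everywhere,
$$
\rho^{-1}G(s,Y)\,|\partial_\theta Y|=\partial_\theta\big(G(s,Y)\sin\theta\big)+\partial_s(Y\sin\theta).
$$
Integrate over $s$ and over $|\theta|\le\pi/2$, noting that $Y$ is Lipschitz. The left side gives $2|\mathcal C|/\rho$. The first term on the right gives $2\ell$, and the second gives zero by periodicity. Hence $|\mathcal C|=\rho\ell$. ∎

**Theorem 7.** *For every bounded region $\Omega$ with smooth boundary in a complete oriented surface, there is $\rho_0>0$ such that*
$$
|\Omega\setminus\mathsf P|=\rho L\qquad\text{for all }0<\rho<\rho_0 .
$$

*Proof.* For small $\rho$, the collars of Lemma 6 are disjoint and contain no pivots. Their total area is $\rho L$. Theorem 5 gives the opposite inequality. ∎

Theorems 5 and 7 settle Problem 1 under the growth condition.

## VII. Navigation and Feedback Control

Distinct classes may be separated by passages that the robot cannot negotiate. We bound the area lost in this way, first in the plane.

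Let $\mathsf O\subset\mathbb R^2$ be a nonempty compact set that is the closure of its interior and is bounded by finitely many disjoint piecewise smooth simple closed curves of total length $L$. The following lemma uses the transport argument behind Serre's inequality for positive tensor fields [14].

**Lemma 8.** *Let $E\subset\mathbb R^2$ be bounded and measurable. If every closed ray starting in $E$ meets $\mathsf O$, then $|E|\le L^2/(4\pi)$.*

*Proof.* Assume $|E|=\pi R^2>0$, and mollify the function in (3). This gives smooth convex functions $u_\varepsilon$ with $\|\operatorname{grad}u_\varepsilon\|\le R$ and $\liminf_{\varepsilon\to0}\int_E\Delta u_\varepsilon\ge2|E|$.

Fix a unit vector $\tau$. On a line of direction $\tau$ that meets $\mathsf O$, let $a$ and $a'$ be the first and last points of $\mathsf O$. All points of $E$ on that line lie between them. By convexity, the integral of $\partial_\tau^2u_\varepsilon$ over these points is at most $\partial_\tau u_\varepsilon(a')-\partial_\tau u_\varepsilon(a)$. Lines that miss $\mathsf O$ also miss $E$.

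Let $\Sigma_\tau\subset\partial\mathsf O$ be the set of all such first and last points, and let $\nu$ be the outward normal of $\mathsf O$. One has $\langle\nu,\tau\rangle\le0$ at first points and $\langle\nu,\tau\rangle\ge0$ at last points. Integrating over the parallel lines gives
$$
\int_E\partial_\tau^2u_\varepsilon\le\int_{\Sigma_\tau}\langle\operatorname{grad}u_\varepsilon,\tau\rangle\langle\tau,\nu\rangle\,ds .
$$
Now integrate in $\tau$, using $\pi^{-1}\int_{\mathbb S^1}\tau\tau^\top d\theta=I$:
$$
\int_E\Delta u_\varepsilon\le\int_{\partial\mathsf O}\langle\operatorname{grad}u_\varepsilon,H\nu\rangle\,ds,\qquad
H(z)=\frac1\pi\int_{\{\tau:\,z\in\Sigma_\tau\}}\tau\tau^\top d\theta .
$$
Since $0\le H\le I$, the right side is at most $RL$. Thus $2\pi R^2\le RL$, which proves the claim. ∎

**Theorem 9.** *Let $\Omega=\mathbb R^2\setminus\mathsf O$, with $\mathsf O$ as above. For every $\rho>0$, there is a class $\mathsf P_\infty$ such that*
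$$
|\mathbb R^2\setminus\mathsf P_\infty|\le\rho L+\frac{L^2}{4\pi}. \tag{16}
$$
*If $\mathsf O$ is a disc, equality holds for every $\rho$.*

*Proof.* In the free plane, any two headings at one point are joined by a Dubins path of turning radius $2\rho$ and uniformly bounded length [2]. Hence all points outside a large disc are pivots. Since classes are open, this connected set lies in a single class $\mathsf P_\infty$.

If some ray from a pivot misses $\mathsf O$, that pivot belongs to $\mathsf P_\infty$. Lemma 8 therefore applies to $E=\mathsf O\cup(\mathsf P\setminus\mathsf P_\infty)$. Since $\mathbb R^2\setminus\mathsf P_\infty=E\cup(\Omega\setminus\mathsf P)$, Theorem 5 gives (16).

Now let $\mathsf O=\{\|x\|\le r\}$. Start at a point with $r^2<\|x_0\|^2<r^2+2\rho r$, heading toward the origin. The quantity $m=\det(x,\tau)$ is initially zero and satisfies $\dot m=\omega\langle x,\tau\rangle$. While $\|x\|$ decreases and exceeds $r$,
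$$
|m|\le m_0:=\frac{\|x_0\|^2-r^2}{2\rho}<r,\qquad
\langle x,\tau\rangle^2=\|x\|^2-m^2\ge r^2-m_0^2>0 .
$$
So $\|x\|$ keeps decreasing at a definite rate, and the state is doomed. The open disc of radius $\sqrt{r^2+2\rho r}$ thus contains no pivots. Its area is the right side of (16). ∎

Letting $\rho\downarrow0$ in (16) recovers the classical isoperimetric inequality. On a curved surface, we replace Lemma 8 by an averaging argument of the kind used for the segment inequality [15].

**Theorem 10.** *Suppose that $\mathsf M$ has Gaussian curvature at least $-b^2$, that $\Omega$ has diameter $D<\infty$ in $\mathsf M$, and that $|\Omega|>\rho L$. Then some class $\mathsf P_1$ satisfies*
$$
|\Omega\setminus\mathsf P_1|\le\rho L+\frac{\Lambda L}{|\Omega|-\rho L},\qquad
\Lambda=\pi\int_0^Dt\,j_b(t)\,dt .
$$

*Proof.* Let $\mu_\delta$ be the measure of the set of ordered pairs of inequivalent pivots that both lie in $\{d\ge\delta\}$. A minimizing geodesic between such a pair must leave $\Omega$, so it spends length at least $2\delta$ in $W_\delta$.

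Write $x_q(s)$ for the geodesic with initial state $q$. Polar coordinates about the first point and invariance of the Liouville measure give
$$
2\delta\mu_\delta\le\int_{\mathsf Q}\int_0^Dj_b(t)\int_0^t1_{W_\delta}(x_q(s))\,ds\,dt\,dq=2\Lambda|W_\delta| .
$$
Enumerate the classes so that $\mathsf P_1$ has the largest area. Letting $\delta\downarrow0$ yields
$$
|\mathsf P|\,(|\mathsf P|-|\mathsf P_1|)\le|\mathsf P|^2-\sum_i|\mathsf P_i|^2\le\Lambda L .
$$
Theorem 5 gives $|\Omega\setminus\mathsf P|\le\rho L$ and $|\mathsf P|\ge|\Omega|-\rho L$, and the claim follows. ∎

Theorems 9 and 10 address P2.1. For P2.2, we extend the local controller of [1] by a nested construction in the spirit of patchy feedback [16].

**Theorem 11.** *Let $\mathsf C\subset\Omega$ be a smooth oriented simple closed curve with geodesic curvature less than $1/\rho$ in absolute value, and let $\Gamma\subset\mathsf Q$ be its oriented lift. Suppose that $\mathsf C$ meets a class $\mathsf P_0$. Then there is a static, generally discontinuous, feedback with $|\omega|\le1/\rho$ such that:*

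*(i) it is smooth near $\Gamma$, and $\Gamma$ is invariant and locally exponentially stable;*

*(ii) from every state over $\mathsf P_0$, the closed loop has a solution that stays in $\Omega$, switches finitely many times, and converges to $\Gamma$.*

*Proof.* Let $h$ be the signed distance to $\mathsf C$. Following [1], near $\Gamma$ set
$$
\omega=-\frac{\operatorname{Hess}h(\tau,\tau)+h+dh[\tau]}{dh[\sigma]} .
$$
The denominator is $\pm1$ on $\Gamma$. The functions $(h,\dot h)$ are transverse coordinates there, and they satisfy $\ddot h+\dot h+h=0$. On $\Gamma$, the input equals the geodesic curvature of $\mathsf C$. Hence $\Gamma$ has a compact, positively invariant neighborhood $\mathcal K_0\subset\mathsf Q_\Omega$ on which $|\omega|<1/\rho$ and all solutions converge exponentially to $\Gamma$.

For $m\ge1$, let $E_m=\overline{\mathbb B}_m\cap\{d\ge1/m\}$. Let $\mathcal K_m$ consist of $\mathcal K_{m-1}$ and all states that the constant input $(-1)^m/\rho$ takes to $\mathcal K_{m-1}$ within time $m$ while the position stays in $E_m$. These sets are compact.

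Use the local law on $\mathcal K_0$ and the input $(-1)^m/\rho$ on $\mathcal K_m\setminus\mathcal K_{m-1}$. Under this constant input, a state in $\mathcal K_m\setminus\mathcal K_{m-1}$ stays in that set until it first reaches $\mathcal K_{m-1}$. It therefore reaches $\mathcal K_0$ after at most $m$ arcs, without leaving $\Omega$.

Finally, let $q$ lie over $\mathsf P_0$. Since $\mathsf C$ meets $\mathsf P_0$, some motion in $\Omega$ joins $q$ to $\Gamma$. Approximate its input weak-* by piecewise constant inputs with values $\pm1/\rho$. A close enough approximation stays in $\Omega$ and ends in $\mathcal K_0$. Backward induction over its finitely many arcs places $q$ in some $\mathcal K_m$. ∎

## VIII. Higher Dimensions

Let $\mathsf M$ now have dimension $n\ge2$. The input is the vector $\nabla_{\dot x}\tau\perp\tau$, and motions are defined by bounding its norm. Definition (5) now gives the boundary area $L$. Call a state *reversible* if $q\Rightarrow-q\Rightarrow q$, and let $f(x)\in[0,1]$ be the fraction of headings at $x$ that are not reversible.

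**Theorem 12.** *For every bounded open subset $\Omega$ of a complete Riemannian $n$-manifold,*
$$
\int_\Omega f\le\frac{\rho L}{n-1}.
$$
*In particular, if $(n-1)|\Omega|>\rho L$, then $\Omega$ contains a closed $C^{1,1}$ curve of curvature less than $1/\rho$. The constant is sharp in $\mathbb R^n$.*

*Proof.* Lemmas 1–3 hold with the same proofs. In Lemma 3, replace $\psi V$ by a smooth field $\Psi$ tangent to the fibers with $\|\Psi\|<k$, and replace $V\psi$ by the divergence of $\Psi$ along the fiber. Take $U$, $\eta$ and $L_\delta$ as in the proof of Theorem 5. Define $F$ by (8) and put $A=\{F>0\}$.

Suppose that $F(q)=0$. There are points $p_j$ arbitrarily close to $q$ with $q\in R_j$, and then $-q\in R_j$ by (9). Lemma 2 gives $q\Rightarrow-q$. The same argument applies to $-q$, so $q$ is reversible. Consequently $f(x)\le2|A_x|/s_{n-1}$ on $U$.

Since $|A_x|\le s_{n-1}/2$, inequalities (2) and (6) give $w_A\ge k\,s_{n-2}f$ almost everywhere. Also,
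$$
\|J_A\|\le\int_{\mathbb S^{n-1}}(\tau_1)_+\,d\tau=\frac{s_{n-2}}{n-1}.
$$
Testing $\operatorname{div}J_A$ against the compactly supported function $\eta$ gives $k\int\eta f\le L_\delta/(n-1)$. Pass to the limit as in Theorem 5. If $(n-1)|\Omega|>\rho L$, some state is reversible, and it lies on a closed motion.

For sharpness, let $\Omega$ be the product of an open $(n-1)$-ball of radius $\rho$ and an interval. As the interval grows, $(n-1)|\Omega|/(\rho L)\to1$. A closed curve in $\Omega$ has a point where its unit tangent $e$ is orthogonal to the axis. Suppose its curvature is at most $k<1/\rho$, and parameterize it periodically by arc length from that point. Then $\langle\tau(t),e\rangle\ge\cos kt$ for $|t|\le\pi/(2k)$. Its width in the direction $e$ is thus at least $2/k>2\rho$, which is impossible. Hence $\Omega$ contains no such curve, and $f\equiv1$. ∎

## IX. Conclusion

On a region that is bounded or has growth rate below $1/\rho$, a unicycle with turning radius $\rho$ can change between any two headings at all positions outside a set of area at most $\rho L$. This holds whatever the curvature of the surface, and it is exact for bounded smooth regions and small $\rho$. Among compact piecewise smooth planar obstacles, it leads to a sharp bound for navigation between arbitrary states.

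Three limitations remain. The proofs do not bound the length of the maneuvers. The navigation bound on curved surfaces is not claimed to be sharp. Robustness of the switching feedback to measurement error has not been established.

## References

[1] A. Akhtar and M. Al Lawati, "Modeling and control of a unicycle robot on manifolds," arXiv:2609.23878, 2026.

[2] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, pp. 497–516, 1957.

[3] T. Fraichard and H. Asama, "Inevitable collision states: a step towards safer robots?" *Advanced Robotics*, vol. 18, pp. 1001–1024, 2004.

[4] S. Fortune and G. Wilfong, "Planning constrained motion," *Ann. Math. Artif. Intell.*, vol. 3, pp. 21–82, 1991.

[5] H.-K. Ahn, O. Cheong, J. Matoušek, and A. Vigneron, "Reachability by paths of bounded curvature in a convex polygon," arXiv:1008.4244, 2010.

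[6] R. Osserman, "Bonnesen-style isoperimetric inequalities," *Amer. Math. Monthly*, vol. 86, pp. 1–29, 1979.

[7] Y. Chitour and M. Sigalotti, "Dubins' problem on surfaces. I. Nonnegative curvature," *J. Geom. Anal.*, vol. 15, pp. 565–587, 2005.

[8] M. Sigalotti and Y. Chitour, "Dubins' problem on surfaces. II. Nonpositive curvature," *SIAM J. Control Optim.*, vol. 45, pp. 457–482, 2006.

[9] D. Burago, S. Ivanov, and A. Novikov, "A survival guide for feeble fish," *Algebra i Analiz*, vol. 29, no. 1, pp. 49–59, 2017.

[10] B. Aspvall, M. F. Plass, and R. E. Tarjan, "A linear-time algorithm for testing the truth of certain quantified Boolean formulas," *Inform. Process. Lett.*, vol. 8, pp. 121–123, 1979.

[11] C. Conley, *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[12] I. Chavel, *Riemannian Geometry: A Modern Introduction*, 2nd ed. Cambridge University Press, 2006.

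[13] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[14] D. Serre, "Divergence-free positive symmetric tensors and fluid dynamics," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 35, pp. 1209–1234, 2018.

[15] J. Cheeger and T. H. Colding, "Lower bounds on Ricci curvature and the almost rigidity of warped products," *Ann. of Math.*, vol. 144, pp. 189–237, 1996.

[16] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, pp. 445–471, 1999.
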